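# The Maximum Likelihood Error for Linear Dynamics Is a Gaussian Matrix up to O(1/T), without Mixing or Full-Rank Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error made when the state matrix of a linear system, such as a transmission grid under ambient fluctuations, is estimated from one trajectory by maximum likelihood. We prove that the entire error matrix equals an explicit Gaussian matrix plus a remainder controlled in operator norm. For all controllable non-explosive systems, the remainder is inversely proportional to the number of samples, with no logarithm of that number and no dependence on a stability margin. Unit roots, Jordan blocks and degenerate noise are allowed. This gives the leading term of the error in every norm. For swing dynamics on any connected network with bounded parameters, the Gaussian term dominates once the observation time is large compared to the number of generators.

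## I. Introduction

A dynamic model learned from phasor measurements is useful to an operator only if its error is understood. Lokhov, Vuffray, Shemetov, Deka and Chertkov [1] proposed to estimate the matrix $A$ in $X_{t+1}=AX_t+B\xi_t$ by maximum likelihood (ML). In our notation, their main theorem says that after $T$ transitions, with probability at least $1-\epsilon$,

$$\|\widehat A-A\|_F\le \frac{\|B\|_F}{\epsilon\sqrt T}\sqrt{\mathbb E[\operatorname{Tr}\Sigma_0]\;\mathbb E\|\Sigma_0^{-1}\|_F^2}, \tag{1}$$

where $\Sigma_0$ is the empirical second moment of the state. Two features make the grid a difficult case. Noise enters only half of the coordinates, and the common phase performs a random walk. Unless that phase is removed, the right side of (1) does not tend to zero.

Later work improved (1) considerably. Simchowitz et al. [2] and Sarkar and Rakhlin [3] bounded the operator norm error without mixing, up to logarithmic factors. Jedra and Proutiere [4] removed these factors for stable systems, and Tsiamis and Pappas [5] studied degenerate noise. The closest finite-sample result is due to Zhou and Tu [6]. They match the size predicted by the central limit theorem, up to a constant in Frobenius norm and up to logarithms in operator norm. They allow non-Gaussian noise, but require it to be nondegenerate, and for one trajectory they require strict stability. The distribution of the error has been studied asymptotically. Its singular Gaussian limit for a fixed system with unit roots is classical [7], [8]. Holberg and Ditlevsen [9] proved uniform limit theorems in fixed dimension, with nondegenerate noise and restrictions on the roots.

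Here we determine the distribution of the whole error matrix at finite $T$, to accuracy $O(1/T)$, allowing both unit roots and degenerate noise. To our knowledge, no such approximation was known. The order $1/T$ cannot be improved.

Several ideas in the proof are borrowed. Separating a linear term from a second-order remainder follows [6]. Forward and backward martingales go back to Lyons and Zheng [10], and backward innovations to [11]. We also use the method of mixtures [12], blocking and negative moments in the spirit of [2], [13], and a variant of the Stein kernel transport bound of [14].

Section II sets up the model, and Section III states the results. Section IV applies them to swing dynamics, and Section V discusses limitations. The longer proofs are in the appendices.

## II. Problem formulation

We observe $X_0,\dots,X_T\in\mathbb R^n$ obeying

$$X_{t+1}=AX_t+B\xi_t . \tag{2}$$

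The $\xi_t\sim\mathcal N(0,I)$ are independent, $X_0$ is deterministic, and the $n\times n$ matrix $B$ may be singular.

The motivating example [1] has $N$ generators. Its state $X=(\delta,\omega)\in\mathbb R^{2N}$ collects angle and frequency deviations. With sampling step $h$, it has $A=I+hA_d$ and $B=\sqrt h\,B_d$, where

$$A_d=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix},\qquad B_d=\begin{bmatrix}0&0\\0&M^{-1}\sigma\end{bmatrix}. \tag{3}$$

Here $L$ is the susceptance-weighted Laplacian. The diagonal matrices $M,D,\sigma$ contain the inertias, dampings and noise amplitudes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|J\|_{L^p}=(\mathbb E\|J\|^p)^{1/p}$. The letter $C$ denotes absolute constants. A *standard Gaussian matrix* is an $n\times n$ matrix with independent $\mathcal N(0,1)$ entries.

The covariance of $X_t$ is

$$\Gamma_t=\sum_{s=0}^{t-1}A^sBB^\top(A^\top)^s .$$

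We assume controllability, and fix an integer $k$ with $\Gamma_k\succ0$. One can then always take $k=n$. Without controllability, a trajectory started at zero stays in a proper subspace and does not determine $A$. For $t\ge k$ put

$$W_t=\Gamma_t^{-1},\qquad W=\lim_{t\to\infty}W_t .$$

The limit exists because $W_t$ decreases. Recall that $x^\top W_tx$ is the least energy $\sum_s|u_s|^2$ of an input steering $z_{s+1}=Az_s+Bu_s$ from $0$ to $x$ in $t$ steps. For a stable system, $W$ is the inverse stationary covariance. In general it may be singular.

Finally, choose $\alpha,\gamma\ge0$ such that

$$\log\det(\Gamma_{2T}W_t)\le\alpha+\gamma\log(T/t)\qquad(k\le t\le T), \tag{4}$$

and set

$$\Lambda=2n+X_0^\top W_kX_0+\alpha+\gamma\log(2+\gamma).$$

Condition (4) places no restriction on $A$, since $\gamma=0$ and $\alpha=\log\det(\Gamma_{2T}W_k)$ always work. Taking $\gamma>0$ will make $\Lambda$ independent of $T$.

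## III. Estimators

### A. Maximum likelihood formulation

The ML estimator is $\widehat A=\Sigma_1\Sigma_0^{-1}$, where

$$\Sigma_0=\frac1T\sum_{t=0}^{T-1}X_tX_t^\top,\qquad \Sigma_1=\frac1T\sum_{t=0}^{T-1}X_{t+1}X_t^\top .$$

**Theorem 1 (Law of the reconstruction error).** *Let $r\ge\Lambda$ and $T\ge100kr$. Then $\Sigma_0$ is almost surely invertible. On an extension of the probability space there are a standard Gaussian matrix $G$ and a random matrix $R$ such that*

$$\widehat A-A=\frac1{\sqrt T}\,BGW^{1/2}+\frac{\sqrt k}{T}\,BRW_k^{1/2},\qquad \|R\|_{L^r}\le Cr . \tag{5}$$

*In particular, $\|R\|\le eCr$ with probability at least $1-e^{-r}$.*

*Proof:* See Appendix A. ∎

Since $W\preceq W_k$ and $kr\le T$, Theorem 1 gives $\|\widehat A-A\|_{L^r}\le C\|B\|\sqrt{r\|W_k\|/T}$. This is a bound of the form proved in [2], where the log-determinant enters the $T^{-1/2}$ term. In (5) it enters only the $T^{-1}$ term.

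The leading term is exact, so facts about Gaussian matrices transfer to the error. For example, Chevet's inequality bounds the expected operator norm of the leading term by

$$\big(\|B\|\sqrt{\operatorname{Tr}W}+\|B\|_F\sqrt{\|W\|}\big)/\sqrt T .$$

This is the rate targeted in [6], with no logarithmic factor. In Frobenius norm, (1) is replaced by a two-sided estimate.

**Corollary 2.** *Let $0<\epsilon<1$, $r=\Lambda+\log(2/\epsilon)$ and $T\ge100kr$. With probability at least $1-\epsilon$,*

$$\left|\,\|\widehat A-A\|_F-\|B\|_F\sqrt{\frac{\operatorname{Tr}W}{T}}\,\right|\le3\|B\|\sqrt{\frac{\|W\|\log(4/\epsilon)}{T}}+C\|B\|_F\sqrt{k\|W_k\|}\;\frac rT .$$

*Proof:* The function $f(G)=\|BGW^{1/2}\|_F$ has Lipschitz constant $\lambda=\|B\|\|W\|^{1/2}$, and $\mathbb Ef^2=\|B\|_F^2\operatorname{Tr}W$. By the Gaussian Poincaré and concentration inequalities, $|f-(\mathbb Ef^2)^{1/2}|\le\lambda(1+\sqrt{2\log(4/\epsilon)})$ with probability at least $1-\epsilon/2$. Finally, $\|BRW_k^{1/2}\|_F\le\|B\|_F\|R\|\|W_k\|^{1/2}$. ∎

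The approximation is uniform over non-explosive systems.

**Corollary 3.** *Let $A$ have spectral radius at most one, and let $k\le n\le T$. Then Theorem 1 holds with*

$$\Lambda\le Cn^2\log(2n)+\log\det(\Gamma_nW_k)+X_0^\top W_kX_0 .$$

*For $k=n$ and $X_0=0$, this bound depends on the dimension alone.*

*Proof:* See Appendix B. ∎

Particular systems can have much smaller $\Lambda$. In Section IV it is linear in $n$.

### B. Extensions

The matrix $W$ depends on the unknown system. It can be replaced by the observed matrix $\Sigma_0^{-1}$, even when $\Sigma_0$ itself diverges.

**Proposition 4 (Data-driven covariance).** *Under the conditions of Theorem 1, with probability at least $1-e^{-r}$, every $v\in\mathbb R^n$ satisfies*

$$\left|\sqrt{v^\top\Sigma_0^{-1}v}-\sqrt{v^\top Wv}\right|\le C\sqrt{\frac{kr}{T}\,v^\top W_kv}\,.$$

*Proof:* See Appendix B. ∎

Applying this to the coordinate vectors shows that Corollary 2 remains true, with probability at least $1-2\epsilon$, if $\operatorname{Tr}W$ is replaced by $\operatorname{Tr}\Sigma_0^{-1}$.

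We next check that the remainder is needed. Take $A=B=I$, $X_0=0$ and $k=1$. Then $W=0$, so $R=T(\widehat A-A)$ for every choice of $G$. Condition (4) holds with $\alpha=n\log2$ and $\gamma=n$, so $\Lambda\le Cn\log(2n)$.

**Proposition 5 (Size of the remainder).** *In this example, if $n\ge4$ and $T\ge100n$, then $\|R\|\ge n/384$ with probability at least $1/2$.*

*Proof:* See Appendix B. ∎

Thus the order $1/T$ in (5) is optimal, and the linear dependence on $\Lambda$ is optimal up to a factor $\log n$.

## IV. Case study

Consider the swing model (3). Fix $K\ge1$ and assume the following:

- All $M_i,D_i,\sigma_i$ lie in $[1/K,K]$, and $L_{ii}\le K$.
- The lines of susceptance at least $1/K$ connect the network.
- The step satisfies $h\le1/(4K^2)$, and $|X_0|^2\le KN$.

Put $t_{\rm obs}=Th$ and $\widehat A_d=(\widehat A-I)/h$. Define

$$\widetilde D=D-hL,\qquad \widetilde M=M-\tfrac h2\widetilde D,\qquad \mathcal H=\begin{bmatrix}L&\frac h2L\\ \frac h2L&\widetilde M\end{bmatrix}.$$

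The assumptions give $\widetilde D\succeq D/2$. Let $\Theta_-$ and $\Theta_+$ be the smallest and largest eigenvalues of $\frac12\widetilde D^{-1}\sigma^2$. Constants $C_K$ depend only on $K$.

**Proposition 6 (Swing dynamics).** *We have $\mathcal H/\Theta_+\preceq W\preceq\mathcal H/\Theta_-$. If $0<\epsilon<1$ and $t_{\rm obs}\ge C_K(N+\log(1/\epsilon))$, there is a standard Gaussian matrix $G$ such that, with probability at least $1-\epsilon$,*

$$\left\|\widehat A_d-A_d-\frac{B_dGW^{1/2}}{\sqrt{t_{\rm obs}}}\right\|\le C_K\,\frac{N+\log(1/\epsilon)}{t_{\rm obs}} .$$

*Proof:* See Appendix C. ∎

The Gaussian term has operator norm of order $\sqrt{N/t_{\rm obs}}$, so it dominates when $t_{\rm obs}\gg N$. This holds uniformly in the sampling step and the topology. On a chain of generators, angle differences relax on the time scale $N^2$, so the Gaussian law applies long before they equilibrate.

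If $\sigma_i^2=2\Theta D_i$ for all $i$, then $W\to\operatorname{diag}(L,M)/\Theta$ as $h\to0$. In that limit the mean squared Frobenius norm of the Gaussian term is

$$\frac{2}{t_{\rm obs}}\Big(\sum_i\frac{D_i}{M_i^2}\Big)(\operatorname{Tr}L+\operatorname{Tr}M).$$

For comparison, $\mathbb E\operatorname{Tr}\Sigma_0$ grows at least linearly in $T$ by (C.2) below. Proposition 4 keeps $\mathbb E\|\Sigma_0^{-1}\|_F^2$ away from zero. Hence the right side of (1) does not tend to zero for this model.

## V. Discussion and conclusions

The ML error is described, up to order $1/T$, by the noise matrix $B$ and the control energy matrix $W$. For a power grid, $W$ is comparable to the mechanical energy of the network, and it can be estimated from the measurements.

Unlike (1), Theorem 1 requires $T\ge100k\Lambda$. It therefore says nothing about very short records or strongly explosive systems, for which $\Lambda$ grows linearly in $T$. Some restriction of the second kind is necessary, because ML can be inconsistent for explosive systems [3]. We have treated (2) as exact, and have not optimized the constants. Gaussian noise is used in an essential way, and other noise laws remain open.

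## Appendix A. Proof of Theorem 1

Write $V=T\Sigma_0$ and $S=\sum_{t<T}\xi_tX_t^\top$, so that $\widehat A-A=BSV^{-1}$. We will prove

$$SV^{-1}=T^{-1/2}GW^{1/2}+\sqrt k\,T^{-1}RW_k^{1/2}.$$

The substitution $X_t\mapsto W_k^{1/2}X_t$ preserves $\Lambda$. It multiplies $SV^{-1}$ on the right by $\Gamma_k^{1/2}$, and replaces $W$ by $W'=\Gamma_k^{1/2}W\Gamma_k^{1/2}$. By polar decomposition, $W'^{1/2}W_k^{1/2}=OW^{1/2}$ with $O$ orthogonal, and $GO$ is again standard Gaussian. **We may therefore assume $\Gamma_k=I$.**

We use four standard facts [15], [16]. Here $p\ge2$ and $g$ is a standard Gaussian vector.

- **(F1)** If $y=\mu+Pg$, then $\|y\|_{L^p}\le\|y\|_{L^2}+C\sqrt p\,\|P\|$.
- **(F2)** $\|g^\top Pg-\operatorname{Tr}P\|_{L^p}\le C(\sqrt p\,\|P\|_F+p\|P\|)$.
- **(F3)** If the scalars $a_t$ are predictable and each $g_t$ is $\mathcal N(0,1)$ given the past, then $\|\sum a_tg_t\|_{L^p}\le C\sqrt p\,\|(\sum a_t^2)^{1/2}\|_{L^p}$.
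- **(F4)** For a random $n\times n$ matrix $J$ and $p\ge n$, we have $\|J\|_{L^p}\le C\sup_{|v|=|w|=1}\|w^\top Jv\|_{L^p}$.

Fact (F4) follows from $1/4$-nets of size $9^n$. It implies $\|G\|_{L^p}\le C\sqrt p$ for $p\ge n$.

Set $\ell=\lfloor T/(100r)\rfloor\ge k$. We have $T/\ell\le200r$ and $\gamma\le2r$. If $\gamma>0$, then $\gamma\log(200r)\le\gamma\log(200\gamma)+r\le Cr$. Thus (4) gives

$$\log\det(\Gamma_{2T}W_t)\le Cr\,(1+\log(\ell/t))\qquad(k\le t\le\ell). \tag{A.1}$$

Put $\mu_t=A^tX_0$ and $\tilde X_t=X_t-\mu_t$. For $s\ge t+k$, the energy interpretation gives $\mu_t^\top W_s\mu_t\le X_0^\top W_kX_0\le r$. Since $\Gamma_t\preceq\Gamma_s$, it follows that

$$X_t^\top W_sX_t\ \text{ is stochastically dominated by }\ 2r+2\chi_n^2 . \tag{A.2}$$

### Step 1: Innovations and energy estimates

For $t\ge k$ define the forward and backward innovations

$$\eta_t=X_t-A^kX_{t-k},\qquad \bar\eta_t=\eta_t-W_t\tilde X_t .$$

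The vector $\eta_t$ is standard Gaussian and depends only on $\xi_{t-k},\dots,\xi_{t-1}$. Since $\mathbb E[\eta_t\tilde X_t^\top]=I$, the vector $\bar\eta_t$ is uncorrelated with $X_t$ and has covariance $I-W_t\preceq I$. It is therefore independent of

$$\mathcal G_t=\sigma(X_t,\xi_t,\xi_{t+1},\dots).$$

For $s\ge t+k$, both $X_s$ and $\bar\eta_s$ are $\mathcal G_t$-measurable. Consequently, within each residue class of $t$ modulo $k$, the $\eta_t$ are independent, and so are the $\bar\eta_t$.

**Lemma 7.** *Let $z_{t+1}=Az_t+Bu_t$, and put $Q=\sum_{t<T}W\Gamma_tW$.*

*(a) If $z_0=0$, then $\sum_{t\ge k}|W_tz_t|^2\le4k\sum_t|u_t|^2$.*

*(b) For any $z_0$, $\sum_{t\ge0}|Wz_t|^2\le4k\,(z_0^\top Wz_0+\sum_t|u_t|^2)$.*

*(c) $W\Gamma_tW\preceq W$ for all $t$, and $0\preceq TW-Q\preceq4knI$.*

*(d) For $k\le s\le T$, $\sum_{t=s}^{T-1}\operatorname{Tr}(W_t-W)\le k\,(n+\log\det(\Gamma_TW_s))$.*

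*Proof:* (a) A linear map that sends a standard Gaussian vector to one with covariance at most $I$ has norm at most one. On a residue class, this applies to $\xi\mapsto(\eta_t)$ and to $\xi\mapsto(\bar\eta_t)$. Their difference $\xi\mapsto(W_t\tilde X_t)$ has norm at most two. Sum over the $k$ classes.

(b) Precede $u$ by a least-energy input that reaches $z_0$ in $s\ge k$ steps. Part (a) gives

$$\sum_{t\ge0}|W_{t+s}z_t|^2\le4k\Big(z_0^\top W_sz_0+\sum_t|u_t|^2\Big). \tag{A.3}$$

Let $s\to\infty$ and use Fatou's lemma.

(c) From $\Gamma_{t+s}=\Gamma_t+A^t\Gamma_s(A^\top)^t$ we get

$$W_{t+s}-W_{t+s}\Gamma_tW_{t+s}=W_{t+s}A^t\Gamma_s(A^\top)^tW_{t+s}\succeq0 .$$

Apply (A.3) with $u=0$ to each column of $\Gamma_s^{1/2}$. It shows that the traces of these matrices sum over $t$ to at most $4kn$. Let $s\to\infty$.

(d) For $t\ge k$ let $d_t=\log\det(\Gamma_{t+k}W_t)\ge0$. Suppose first that $A$ is invertible. Since $\Gamma_{t+k}=I+A^k\Gamma_t(A^\top)^k$,

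$$\det(I-W_{t+k})=(\det A)^{2k}e^{-d_t}.$$

For $j\ge t$ put $P=I-W_{j+k}$ and $P'=I-W_{t+k}$, so that $0\prec P'\preceq P\preceq I$. Concavity of $\log\det$ gives

$$\operatorname{Tr}(P-P')\le\operatorname{Tr}\big(P^{-1}(P-P')\big)\le\log\det P-\log\det P'=d_t-d_j\le d_t .$$

In arbitrary coordinates this reads $\operatorname{Tr}(\Gamma_k(W_{t+k}-W_{j+k}))\le d_t$, which extends to singular $A$ by continuity. Letting $j\to\infty$ yields $\operatorname{Tr}(W_{t+k}-W)\le d_t$.

The first $k$ terms in (d) are each at most $n$. The others sum to at most $\sum_{t=s}^{T-k-1}d_t\le k\log\det(\Gamma_TW_s)$, by telescoping. ∎

In particular, part (b) gives

$$\sum_t|W\mu_t|^2\le4kr. \tag{A.4}$$

### Step 2: The empirical covariance

Put $\Gamma=\Gamma_{2\ell}\succeq I$ and $\bar V=V+2T\Gamma$.

**Lemma 8.** *The following hold.*

*(a) $\mathbb E\det(\Gamma^{-1}\bar V/T)\le e^{Cr}$.*

*(b) $V$ is almost surely invertible, and $\|\bar V^{1/2}V^{-1}\bar V^{1/2}\|_{L^{3r}}\le C$.*

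*(c) Suppose a random vector $y$ satisfies $\mathbb E\exp(a^\top y-\frac12a^\top(V+T\Gamma)a)\le1$ for all $a\in\mathbb R^n$. Then $\|\bar V^{-1/2}y\|_{L^{3r}}\le C\sqrt r$.*

*Proof:* (a) Using $\Gamma\preceq\Gamma_{2T}$ and $2+x\le8e^{x/8}$,

$$\det(\Gamma^{-1}\bar V/T)\le\det(\Gamma^{-1}\Gamma_{2T})\,8^n\exp\Big(\frac1{8T}\sum_{t<T}X_t^\top W_{2T}X_t\Big).$$

The determinant on the right is at most $e^{Cr}$ by (A.1). By convexity and (A.2), the exponential has mean at most $e^{r/4}2^{n/2}$.

(b) The claim is invariant under linear changes of coordinates. For this part only, take $\Gamma=I$. For $t\ge2\ell$, given the noise before time $t-2\ell$, the variable $a^\top X_t$ is Gaussian with variance $|a|^2$. The conditional mean of $e^{-(a^\top X_t)^2/2}$ is thus at most $(1+|a|^2)^{-1/2}$.

Each residue class modulo $2\ell$ has at least $q=\lfloor T/(2\ell)\rfloor-1\ge48r$ indices in $[2\ell,T)$. Iterate the bound within each class, and average the exponents over classes by convexity. With $V'=V/(2\ell)$ and $\chi\sim\chi_q^2$, this gives

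$$\mathbb Ee^{-a^\top V'a/2}\le(1+|a|^2)^{-q/2}=\mathbb Ee^{-\chi|a|^2/2}.$$

Let $p=\lceil6r\rceil$, so that $n+p\le q/4$. Multiply by $|a|^{2p}$ and integrate over $a$. The right side is finite, so $V'$ is almost surely invertible. Evaluating the Gaussian integrals and keeping only the top eigendirection of $V'^{-1}$, we obtain

$$\mathbb E\big[(\det V')^{-1/2}\|V'^{-1}\|^p\big]\;\mathbb Eg_1^{2p}\le\mathbb E\chi^{-n/2-p}\;\mathbb E|g|^{2p},$$

where $g$ is standard Gaussian in $\mathbb R^n$.

We have $\mathbb E|g|^{2p}\le(3p)^p$ and $\mathbb Eg_1^{2p}\ge(p/e)^p$. The formula $\mathbb E\chi^{-j}=\prod_{i=1}^j(q-2i)^{-1}$ with $j=n+p$, together with Jensen's inequality, gives $\mathbb E\chi^{-n/2-p}\le(2/q)^{n/2+p}$. Since $T/(2\ell)\le2q$,

$$\mathbb E\big[(\det\Sigma_0)^{-1/2}\|\Sigma_0^{-1}\|^p\big]\le C^p .$$

Cauchy–Schwarz and (a) now give $\mathbb E\|\Sigma_0^{-1}\|^{p/2}\le C^p$. Finally, $\|\bar V^{1/2}V^{-1}\bar V^{1/2}\|=1+2\|\Sigma_0^{-1}\|$.

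(c) Averaging the hypothesis over $a\sim\mathcal N(0,(T\Gamma)^{-1})$ gives

$$\mathbb E\big[\det(\Gamma^{-1}\bar V/T)^{-1/2}e^{y^\top\bar V^{-1}y/2}\big]\le1 .$$

Cauchy–Schwarz and (a) yield $\mathbb Ee^{y^\top\bar V^{-1}y/4}\le e^{Cr}$, which implies the claim. ∎

### Step 3: Linearization

The matrix $V/T$ need not concentrate. The following estimate takes the place of concentration.

**Lemma 9.** $\ \|\bar V^{-1/2}(VW-TI)\|_{L^{3r}}\le C\sqrt{kr}$.

*Proof:* Let $e_t=WX_t$ for $t<k$, and $e_t=WX_t-W_t\tilde X_t$ for $t\ge k$. Define

$$J^+=\sum_{t=k}^{T-1}(X_t\eta_t^\top-I),\qquad J^-=\sum_{t=k}^{T-1}X_t\bar\eta_t^\top .$$

Since $\eta_t-\bar\eta_t=W_t\tilde X_t$,

$$VW-TI=J^+-J^--kI+\sum_{t<T}X_te_t^\top . \tag{A.5}$$

The term $kI$ contributes at most $k/\sqrt T\le\sqrt k$. For the first two terms, fix a unit vector $v$ and $a\in\mathbb R^n$.

*Forward term.* Put $\zeta=v^\top\eta_t$, $\theta=a^\top v$ and $x=a^\top X_t$. Condition on the noise before time $t-k$ and on $\eta_t-\zeta v$. Then $\zeta$ is standard normal and $x=c+\theta\zeta$ with $c$ fixed. The expression $\zeta^2-x\zeta+x^2$ is a nonnegative quadratic in $\zeta$, with leading coefficient $1-\theta+\theta^2$. So the conditional mean of $e^{x\zeta/2-x^2/2}$ is at most

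$$(1-\theta+\theta^2)^{-1/2}\le e^{(\theta+\theta^2)/2}.$$

The last inequality holds because $(1-\theta+\theta^2)(1+\theta+\theta^2)\ge1$. Hence, given the noise before time $t-k$,

$$\exp\Big(\tfrac12a^\top(X_t\eta_t^\top-I)v-\tfrac12(a^\top X_t)^2-\tfrac12|a|^2\Big)$$

has mean at most one. So does the product of these factors over a residue class modulo $k$. Replace $a$ by $\sqrt k\,a$ and average the exponents over the $k$ classes. Since $\Gamma\succeq I$, this shows that $J^+v/(2\sqrt k)$ satisfies the hypothesis of Lemma 8(c).

*Backward term.* Given $\mathcal G_t$, the factor

$$\exp\Big((a^\top X_t)(\bar\eta_t^\top v)-\tfrac12(a^\top X_t)^2\Big)$$

has mean at most one. All later factors in its residue class are $\mathcal G_t$-measurable. Integrate the factors out starting from the earliest, then rescale and average as before. This shows that $J^-v/\sqrt k$ satisfies the same hypothesis. By (F4),

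$$\|\bar V^{-1/2}J^\pm\|_{L^{3r}}\le C\sqrt{kr}.$$

*Last term.* The vector $(e_t)_{t<T}$ is affine in $\xi$. Its linear part has norm at most $4\sqrt k$ by Lemma 7(a,b), and its mean $(W\mu_t)$ obeys (A.4). By Lemma 7(c), $\operatorname{Cov}(e_t)\preceq I$ for $t<k$, while for $t\ge k$

$$\operatorname{Cov}(e_t)=W_t-2W+W\Gamma_tW\preceq W_t-W .$$

Partition the times into $I_0=\{\ell\le t<T\}$ and

$$I_j=\{t:\ 2^{-j}\ell<t+1\le2^{1-j}\ell\},\qquad j\ge1 .$$

Every $t\in I_j$ with $t\ge k$ satisfies $t\ge2^{-j-1}\ell$. Lemma 7(d) and (A.1) therefore give $\mathbb E\sum_{I_j}|e_t|^2\le Ckr(j+1)$. By (F1),

$$\Big\|\Big(\sum_{t\in I_j}|e_t|^2\Big)^{1/2}\Big\|_{L^{6r}}\le C\sqrt{kr(j+1)} .$$

Let $P_j$ be the matrix with columns $\bar V^{-1/2}X_t$, $t\in I_j$. Then $\|P_0\|\le1$. For $j\ge1$, we have $t+k\le2\ell$ on $I_j$, and

$$\|P_j\|^2\le T^{-1}\sum_{t\in I_j}X_t^\top W_{2\ell}X_t .$$

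By (A.2), $\|P_j\|_{L^{6r}}^2\le Cr|I_j|/T\le C2^{-j}$. Hölder's inequality bounds the contribution of the last term of (A.5) by $C\sqrt{kr}\sum_{j\ge0}2^{-j/2}\sqrt{j+1}\le C\sqrt{kr}$. ∎

For a unit vector $v$, the vector $S^\top v$ satisfies the hypothesis of Lemma 8(c), by the usual exponential martingale. Thus $\|S\bar V^{-1/2}\|_{L^{3r}}\le C\sqrt r$ by (F4). Now factor

$$TSV^{-1}-SW=(S\bar V^{-1/2})\,(\bar V^{1/2}V^{-1}\bar V^{1/2})\,\bar V^{-1/2}(TI-VW).$$

Lemmas 8 and 9 and Hölder's inequality give

$$\|TSV^{-1}-SW\|_{L^r}\le C\sqrt k\,r . \tag{A.6}$$

### Step 4: Gaussian coupling

The next lemma adapts the interpolation of [14] to an arbitrary norm.

**Lemma 10.** *Let $F$ be a random element of a Euclidean space and $\mathcal T$ a random linear map on that space, both with moments of all orders. Suppose that*

$$\mathbb E[\langle H,F\rangle\phi(F)]=\mathbb E\langle\mathcal TH,\nabla\phi(F)\rangle \tag{A.7}$$

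*for every fixed $H$ and every smooth bounded $\phi$ with bounded gradient. Let $Z\sim\mathcal N(0,\mathcal C)$, with $\mathcal C\succ0$, be independent of $(F,\mathcal T)$. For any norm on the space and any $p\ge2$, one can couple $F$ with a copy $Z'$ of $Z$ so that*

$$\|F-Z'\|_{L^p}\le\|\mathcal T\mathcal C^{-1}Z-Z\|_{L^p}.$$

*Proof:* Put $F_\theta=F\cos\theta+Z\sin\theta$ for $0\le\theta\le\pi/2$. Let $f$ be smooth and compactly supported. By (A.7) and Gaussian integration by parts in $Z$,

$$\begin{aligned}\frac d{d\theta}\mathbb Ef(F_\theta)&=\sin\theta\cos\theta\;\mathbb E\operatorname{Tr}\big((\mathcal C-\mathcal T)\nabla^2f(F_\theta)\big)\\&=\cos\theta\;\mathbb E\langle Z-\mathcal T\mathcal C^{-1}Z,\nabla f(F_\theta)\rangle .\end{aligned}$$

So the laws of $F_\theta$ solve the continuity equation with velocity

$$b_\theta(x)=\cos\theta\;\mathbb E[Z-\mathcal T\mathcal C^{-1}Z\mid F_\theta=x].$$

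The superposition principle [17, Theorem 8.2.1] applies to every weakly continuous solution with $\int\mathbb E|b_\theta(F_\theta)|^2d\theta<\infty$. It provides a random absolutely continuous path $x_\theta$, with the law of $F_\theta$ at each $\theta$, such that $\dot x_\theta=b_\theta(x_\theta)$ almost everywhere. By the Minkowski and Jensen inequalities,

$$\|x_0-x_{\pi/2}\|_{L^p}\le\|Z-\mathcal T\mathcal C^{-1}Z\|_{L^p}\int_0^{\pi/2}\cos\theta\,d\theta .$$

Draw $Z'$ from the conditional law of $x_{\pi/2}$ given $x_0=F$. ∎

Put

$$Y_t=W\tilde X_t,\qquad U=\sum_{t<T}Y_tY_t^\top,\qquad \Omega=TW+krI .$$

Then $\mathbb EU=Q$, and $0\preceq\Omega-Q\preceq3krI$ by Lemma 7(c). Let $\mathcal K$ be the map $(u_t)_{t<T}\mapsto(Wz_t)_{t<T}$ with $z_0=0$. Its blocks are $\mathcal K_{t-s}=WA^{t-s-1}B$ for $s<t$. We have $Y=\mathcal K\xi$, and $\|\mathcal K\|\le2\sqrt k$ by Lemma 7(b).

For unit vectors $v,w$, write $w^\top\Omega^{-1/2}Uv=\langle L_1\xi,L_2\xi\rangle$, where $L_1\xi=(w^\top\Omega^{-1/2}Y_t)_t$ and $L_2\xi=(v^\top Y_t)_t$. These maps satisfy

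$$\|L_1\|_F\le1,\qquad\|L_1\|\le2/\sqrt r,\qquad\|L_2\|\le2\sqrt k .$$

Facts (F2) and (F4) give

$$\|\Omega^{-1/2}(U-Q)\|_{L^{2r}}\le C\sqrt{kr}. \tag{A.8}$$

Set $\nu^2=\|\Omega^{-1/2}U\Omega^{-1/2}\|$. Then $\nu^2\le1+\|\Omega^{-1/2}(U-Q)\|/\sqrt{kr}$, so $\|\nu\|_{L^r}\le C$.

Let $G_1,G_2$ be standard Gaussian matrices, independent of each other and of $\xi$. Define

$$F=\sum_{t<T}\xi_tY_t^\top+G_1(\Omega-Q)^{1/2}.$$

In the Frobenius inner product, $\langle H,\xi_tY_t^\top\rangle=\xi_t^\top HY_t$, and $Y_t$ does not depend on $\xi_t$. Integration by parts therefore differentiates $F$ along $(HY_t)_t$ in the variable $\xi$, and along $H(\Omega-Q)^{1/2}$ in the variable $G_1$. This proves (A.7) with

$$\mathcal TH=H(U+\Omega-Q)+J(H),\qquad J(H)=\sum_{t<T}\xi_t\Big(\sum_{s<t}\mathcal K_{t-s}HY_s\Big)^{\!\top}.$$

Take $Z=G_2\Omega^{1/2}$, whose covariance is $\mathcal CH=H\Omega$. Then

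$$\mathcal T\mathcal C^{-1}Z-Z=G_2\Omega^{-1/2}(U-Q)+J(G_2\Omega^{-1/2}).$$

The first term has $L^r$ norm at most $C\sqrt k\,r$ by (A.8).

For the second term, fix unit vectors $v,w$ and put $y_s=\Omega^{-1/2}Y_s$. Then

$$w^\top J(G_2\Omega^{-1/2})v=\sum_t(w^\top\xi_t)\,a_t,\qquad a_t=\sum_{s<t}v^\top\mathcal K_{t-s}G_2y_s .$$

The $a_t$ are predictable once $G_2$ is included in the initial $\sigma$-field. Given $\xi$, the map $\mathcal L:G_2\mapsto(a_t)_t$ is linear. Since $\sum_s|G_2y_s|^2\le\nu^2\|G_2\|_F^2$, we have $\|\mathcal L\|\le2\sqrt k\,\nu$. Moreover,

$$\|\mathcal L\|_F^2=\sum_{i=1}^n\sum_t\Big|\sum_{s<t}\mathcal K_{t-s}^\top v\,y_{s,i}\Big|^2\le4k\sum_s|y_s|^2\le4kn\nu^2 .$$

Here we used that the operator with blocks $\mathcal K_{t-s}^\top$ is the adjoint of $\mathcal K$ conjugated by time reversal, so it has the same norm.

By (F1), applied conditionally on $\xi$, we get $\|(\sum a_t^2)^{1/2}\|_{L^r}\le C\sqrt{kr}$. Facts (F3) and (F4) then give $\|J(G_2\Omega^{-1/2})\|_{L^r}\le C\sqrt k\,r$.

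Lemma 10, with the operator norm, now provides a standard Gaussian matrix $G$ with $\|F-G\Omega^{1/2}\|_{L^r}\le C\sqrt k\,r$. Finally,

$$\begin{aligned}SW-\sqrt T\,GW^{1/2}={}&(F-G\Omega^{1/2})+G\big(\Omega^{1/2}-\sqrt T\,W^{1/2}\big)\\&-G_1(\Omega-Q)^{1/2}+\sum_{t<T}\xi_t(W\mu_t)^\top .\end{aligned}$$

Each of the last three terms has the law of a standard Gaussian matrix times a fixed matrix of norm at most $2\sqrt{kr}$. For the last one this follows from (A.4). Hence $\|SW-\sqrt T\,GW^{1/2}\|_{L^r}\le C\sqrt k\,r$.

Together with (A.6), this proves (5). The probability bound follows from Markov's inequality. ∎

## Appendix B. Proofs of Corollary 3 and Propositions 4 and 5

*Corollary 3.* For $n\le t\le T$ put $q=\lfloor t/n\rfloor$, $\Phi=A^q$ and $m=\lceil2T/q\rceil\le5nT/t$. Apply Newton interpolation to $z^j$, for $j<m$, at the eigenvalues of $\Phi$ counted with multiplicity. These lie in the closed unit disc. So the divided difference of order $i$ is at most $\binom ji$ in modulus, and the coefficients of the corresponding Newton polynomial have absolute sum at most $2^i$. By Cayley–Hamilton,

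$$\Phi^j=\sum_{i<n}c_{ji}\Phi^i,\qquad\sum_i|c_{ji}|\le\sum_{i<n}\binom ji2^i\le(2m)^{n-1}.$$

Cauchy–Schwarz gives $\Phi^j\Gamma_q(\Phi^j)^\top\preceq(2m)^{2n-2}\Gamma_{nq}$. Summing over $j<m$ yields $\Gamma_{2T}\preceq(10nT/t)^{2n}\Gamma_t$.

For $k\le t<n$, use the bound at $t=n$ together with $\Gamma_t\succeq\Gamma_k$. Thus (4) holds with $\gamma=2n^2$ and $\alpha=2n^2\log(10n)+\log\det(\Gamma_nW_k)$. ∎

*Proposition 4.* By a change of coordinates and homogeneity, take $\Gamma_k=I$ and $|v|=1$. Consider the five numbers

$$\sqrt{Tv^\top\Sigma_0^{-1}v}=|TV^{-1/2}v|,\quad|V^{1/2}Wv|,\quad\sqrt{v^\top Uv},\quad\sqrt{v^\top\Omega v},\quad\sqrt{Tv^\top Wv}.$$

Their consecutive differences are bounded in absolute value, respectively, by

$$\|V^{-1/2}(VW-TI)\|,\quad\Big(\sum_t|W\mu_t|^2\Big)^{1/2},\quad\|\Omega^{-1/2}(U-\Omega)\|,\quad\sqrt{kr}.$$

These bounds do not depend on $v$. Each has $L^r$ norm at most $C\sqrt{kr}$, by Lemmas 8(b) and 9, (A.4), (A.8) and $\|\Omega-Q\|\le3kr$. Apply Markov's inequality to their sum and divide by $\sqrt T$. ∎

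*Proposition 5.* Split the times into $\lfloor n/2\rfloor$ nearly equal intervals. Replace each $X_t$ by its value at the start of its interval. The resulting data matrix has rank at most $\lfloor n/2\rfloor$, and its expected squared Frobenius distance from the original is at most $3T^2$.

With probability at least $3/4$, the $\lceil n/2\rceil$ smallest eigenvalues of $V$ therefore sum to at most $12T^2$. The two smallest are then at most $48T^2/n$. In the span of their eigenvectors choose a unit vector $a\perp X_T$.

By the standard lower tail bound for the least singular value of a Gaussian matrix, $\sum_t\xi_t\xi_t^\top\succeq(T/4)I$ with probability at least $3/4$. Telescoping gives $X_TX_T^\top=S+S^\top+\sum_t\xi_t\xi_t^\top$, and $S=(\widehat A-A)V$. On both events,

$$T/4\le-2a^\top(\widehat A-A)Va\le96\,\|\widehat A-A\|\,T^2/n .$$

This is the claim. ∎

## Appendix C. Proof of Proposition 6

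*Controllability.* Let $j=\lceil1/h\rceil$, $k=2j$ and $s=jh\in[1,2]$. Starting from zero, prescribe the acceleration $a_t=(\omega_{t+1}-\omega_t)/h$ to equal $a$ for $j$ steps and $b$ for the next $j$ steps. Then

$$\omega_k=s(a+b),\qquad\delta_k=s^2a+\tfrac12s(s-h)(a+b).$$

So any state $x$ can be reached with $|a|+|b|\le C|x|$. The input required in the frequency coordinates is $\sqrt h\,\sigma^{-1}(Ma_t+L\delta_t+D\omega_t)$. Since $\|L\|\le2K$ and $kh\le4$, its energy is at most $C_K|x|^2$. Hence $\|W_k\|\le C_K$.

*The matrix $W$.* Put $\bar\omega_t=(\omega_t+\omega_{t+1})/2$. The frequency equation can be rewritten as

$$\widetilde M(\omega_{t+1}-\omega_t)=-hL\delta_{t+1}-h\widetilde D\bar\omega_t+f_t,$$

where the forcing $f_t$ has covariance $h\sigma^2$. This covariance lies between $2h\Theta_-\widetilde D$ and $2h\Theta_+\widetilde D$. The matrices $\Gamma_t$ are linear and monotone in it. It therefore suffices to prove $W=\mathcal H$ for the forcing $f_t=(2h\widetilde D)^{1/2}u_t$.

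Let $\mathcal E(x)=x^\top\mathcal Hx$. Then

$$\mathcal E(x)=\tfrac12\delta^\top L\delta+\tfrac12(\delta+h\omega)^\top L(\delta+h\omega)+\omega^\top(M-\tfrac h2D)\omega,$$

so $\mathcal H\succeq\frac12\operatorname{diag}(L,M)$. Multiplying the frequency equation by $2\bar\omega_t^\top$ gives

$$\mathcal E(x_{t+1})-\mathcal E(x_t)=|u_t|^2-\big|u_t-(2h\widetilde D)^{1/2}\bar\omega_t\big|^2 . \tag{C.1}$$

Reaching $x$ from zero thus costs at least $\mathcal E(x)$, and $W\succeq\mathcal H$.

For the converse, let $z=(\mathbf 1,0)$, so that $Az=z$. Repeating $m$ times a least-energy input that reaches $z/m$ in $k$ steps, we reach $z$ with energy $z^\top W_kz/m$. Hence $Wz=0$.

Now construct a path backward from $x_0=x$ by imposing $u_t=(2h\widetilde D)^{1/2}\bar\omega_t$. This is possible because the resulting equation for $\omega_t$ has the invertible coefficient $\widetilde M+\frac h2\widetilde D=M$. By (C.1), $\sum_{t<0}|u_t|^2\le\mathcal E(x)$. Thus $\bar\omega_t\to0$ as $t\to-\infty$.

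The frequency equation then gives $hL\delta_{t+1}-2\widetilde M\omega_t\to0$. Subtracting consecutive relations gives $(4\widetilde M-h^2L)\omega_t\to0$. Since $4\widetilde M-h^2L=4M-2hD+h^2L\succ0$, we get $\omega_t\to0$ and then $L\delta_t\to0$. The network is connected, so the distance from $x_t$ to the span of $z$ tends to zero. Consequently

$$x^\top Wx\le\liminf_{t\to-\infty}\Big(x_t^\top Wx_t+\sum_{i=t}^{-1}|u_i|^2\Big)\le\mathcal E(x).$$

*Growth of the determinant.* Return to the original forcing. The vector $y=(D\mathbf 1,M\mathbf 1)$ satisfies $y^\top A=y^\top$, so

$$y^\top\Gamma_ty=th\sum_i\sigma_i^2 . \tag{C.2}$$

For $t\ge k$, every eigenvalue of $\Gamma_t$ is at least $1/C_K$, and the largest is at least $th/C_K$. Hence

$$\log\det\Gamma_t\ge\log(th)-C_KN .$$

For an upper bound, note that $W_{2T}\succeq\mathcal H/\Theta_+$ with $\Theta_+\le K^3$. Also $W_{2T}\succeq yy^\top/(y^\top\Gamma_{2T}y)$, by Cauchy–Schwarz. Therefore

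$$C_KW_{2T}\succeq\operatorname{diag}(L,M)+\frac{yy^\top}{Nt_{\rm obs}} .$$

The first matrix on the right has kernel spanned by $z$. The determinant of the right side is thus

$$\frac{\pi_L\,\det M\,(\sum_iD_i)^2}{N^2\,t_{\rm obs}},$$

where $\pi_L$ is the product of the nonzero eigenvalues of $L$. The matrix-tree theorem gives $\pi_L\ge K^{-(N-1)}$. It follows that $\log\det\Gamma_{2T}\le\log t_{\rm obs}+C_KN$.

*Conclusion.* Condition (4) holds with $\alpha=C_KN$ and $\gamma=1$, so $\Lambda\le C_KN$. Apply Theorem 1 with $r=\Lambda+\log(1/\epsilon)$. Since $kh\le4$, its hypothesis follows from $t_{\rm obs}\ge400r$. Dividing (5) by $h$ gives the stated Gaussian term, with a remainder of norm at most $2\|B_d\|\|W_k\|^{1/2}\|R\|/t_{\rm obs}$. ∎
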